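# THE DC ALGORITHM FOR EPITAXIAL GROWTH WITHOUT SURFACE DIFFUSION: FROZEN PROFILES IN ONE DIMENSION, INSTABILITY IN TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without surface diffusion, the epitaxial growth model with no slope selection is ill posed, but its linear DC (difference of convex functions) algorithm is still well defined. We study the long time behaviour of this algorithm. In one dimension, for every nonconstant periodic $H^1$ datum, the iterates divided by $\sqrt n$ converge to a self-similar profile, and their slopes converge almost everywhere. In two dimensions, this conclusion fails for a residual set of $H^1$ data. Moreover, from every two-dimensional datum, suitably chosen errors of arbitrarily small total size in the rescaled iteration lead to slope selection: $|\nabla h_n|/\sqrt n$ tends in $L^2$ to a constant fixed by the splitting parameter, while $h_n/\sqrt n$ tends to zero. No summable errors can produce this behaviour in one dimension.

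**Key words.** Thin film epitaxy, DC programming, pseudo-parabolic regularization, self-similar profile, microstructure, Baire category.

## 1. Introduction

The model without slope selection describes the height $h$ of a film over a periodic cell $\Omega=(0,L)^d$, $d=1,2$, by

$$\partial_th=-\operatorname{div}f(\nabla h)-\delta\Delta^2h,\qquad f(p)=\frac{p}{1+|p|^2}.\tag{1}$$

It is the gradient flow of $\mathcal J(h)=\frac12\int_\Omega\big(\delta|\Delta h|^2-\ln(1+|\nabla h|^2)\big)$. For $\delta>0$, the slope is expected to grow like $t^{1/4}$ and the roughness like $t^{1/2}$ until the mounds reach the size of the cell [8]. Chen *et al.* [2] introduced the linear scheme

$$\Big(\frac1\lambda-A\Delta\Big)(h_{n+1}-h_n)+\delta\Delta^2h_{n+1}=-\operatorname{div}f(\nabla h_n).\tag{2}$$

Khalfi, Pierre, Alaa and Guedda [5] interpreted it as a DC algorithm and proved its convergence to an equilibrium for $\delta>0$, $\lambda>0$ and $A\ge1/8$. They also remarked that the added Laplacian regularizes the problem.

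We ask what the algorithm computes when this is the only regularization. If $\delta=0$, equation (1) is backward parabolic at small slopes, the energy is unbounded below, and all equilibria are flat. Yet (2) still makes sense in $H^1$. For each fixed $n$, its iterate is the limit as $\delta\to0$ of the iterate of [5], since the two update maps differ by a Fourier multiplier that tends strongly to the identity.

The answer depends on the dimension. We divide $h_n$ by a factor equivalent to $\sqrt{2n/A}$ and call the result $g_n$.

- If $d=1$, then for every nonconstant datum $g_n$ converges in $H^1$ to a nonzero self-similar profile, with almost everywhere convergence of the slopes (Theorem 6). The profile is determined by the sign pattern of its slope.
- If $d=2$, then for a residual set of $H^1$ data the slopes do not converge almost everywhere to those of any profile (Theorem 9).
- If $d=2$, then from every datum there are errors, of arbitrarily small total $H^1$ norm in the iteration for $g_n$, such that $|\nabla g_n|\to1$ and $g_n\to0$ in $L^2$ (Theorem 13).

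In the last case, a model without slope selection selects the slope $\sqrt{2n/A}$ by forming ever finer oscillations.

Separable solutions $\sqrt t\,g(x)$ for this type of current appear in Krug's work on wedding cakes [7], and similarity solutions of (1) are studied in [4]. For $d=1$ and $\delta=0$, the slope in (2) solves a time discretization of the viscous diffusion equation of Novick-Cohen and Pego [9]. They proved stabilization for cubic-like nonlinearities under a nondegeneracy condition. Analyticity alone cannot be relied on in such problems: Park and Pego [10] found nonconvergent bounded solutions of the related nonlocal equation with a cubic nonlinearity. Our solutions are unbounded, and the rescaled current becomes singular at zero slope. We control it with discrete and rescaled versions of the entropies of [9] and of Plotnikov [11].

In one-dimensional viscoelasticity, Ball *et al.* [1] and Friesecke and McLeod [3] showed that viscosity prevents the formation of energy-minimizing microstructure. Theorem 6 is a result of the same nature. Swart and Holmes [12] investigated a two-dimensional model, largely numerically. We know of no earlier counterpart of Theorems 9 and 13. Their proofs adapt two standard tools from the theory of differential inclusions, laminates and continuity points in a Baire space (see [6]).

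Section 2 introduces the rescaling. Section 3 treats one dimension. Sections 4 and 5 treat the exact and the perturbed algorithm in two dimensions, and Section 6 concludes.

## 2. Formulation of the rescaled algorithm

From now on $\delta=0$, $\lambda>0$ and $A\ge1/8$. We set $\tau=1/A\le8$ and $\alpha=A\lambda$. The measure $|\cdot|$ on $\Omega$ is normalized to have mass one, and $\langle\cdot\rangle$ and $\|\cdot\|_p$ are the corresponding mean and $L^p$ norms. Let $X$ be the space of functions in $H^1_{per}(\Omega)$ with zero mean, with inner product

$$(g,\varphi)=\langle\nabla g\cdot\nabla\varphi\rangle+\alpha^{-1}\langle g\varphi\rangle$$

and norm $\|\cdot\|$. Define $B:L^2(\Omega)^d\to X$ by $(Bw,\varphi)=\langle w\cdot\nabla\varphi\rangle$, so that $\|Bw\|\le\|w\|_2$. Then (2) becomes

$$h_{n+1}=Th_n,\qquad Th=h+\tau Bf(\nabla h).$$

The Hessian of $W(p)=\frac12|p|^2+\frac\tau2\ln(1+|p|^2)$ has radial eigenvalue $1+\tau(1-|p|^2)/(1+|p|^2)^2$ and tangential eigenvalue $1+\tau/(1+|p|^2)$. Both are positive, except that the first vanishes when $\tau=8$ and $|p|^2=3$. This is the convexity behind the DC decomposition in [5]. For $\Phi(h)=\frac12\langle\ln(1+|\nabla h|^2)\rangle=-L^{-d}\mathcal J(h)$, it gives

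$$\Phi(h+w)\ge\Phi(h)+\langle f(\nabla h)\cdot\nabla w\rangle-\frac1{2\tau}\|w\|^2.\tag{3}$$

**Lemma 1.** *The map $T$ is a homeomorphism of $X$.*

*Proof.* The map is Lipschitz. The equation $Th=k$ characterizes the unique minimizer of the coercive, strictly convex functional $\langle W(\nabla h)\rangle+\frac1{2\alpha}\|h\|_2^2-(k,h)$. Hence $T$ is bijective.

Let $\eta>0$. A segment of length at least $\eta$ has at least half of its length outside a sufficiently thin neighbourhood of $\{|p|^2=3\}$, and there $D^2W$ is uniformly positive. So for some $c_\eta\in(0,1]$,

$$(\nabla W(p)-\nabla W(q))\cdot(p-q)\ge c_\eta(|p-q|^2-\eta^2)\quad\text{for all }p,q.$$

It follows that $(Th-Tk,h-k)\ge c_\eta(\|h-k\|^2-\eta^2)$. As $\eta$ is arbitrary, $T^{-1}$ is continuous. $\square$

Define positive numbers by $r_0=1$ and $r_{n+1}=r_n+\tau/r_{n+1}$, and put

$$\epsilon_n=\frac{r_{n+1}}{r_n}-1=\frac{\tau}{r_nr_{n+1}},\qquad f_n(p)=r_nf(r_np)=\frac{p}{r_n^{-2}+|p|^2}.$$

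Then $r_n\sim\sqrt{2n/A}$, $\epsilon_n\sim1/(2n)$ and $|f_n|\le r_n/2$. We write $g_n=h_n/r_n$ and study

$$g_{n+1}=T_ng_n+e_n,\qquad T_ng=\frac{g}{1+\epsilon_n}+\epsilon_nBf_n(\nabla g),\qquad\sum_n\|e_n\|<\infty.\tag{4}$$

The *exact* algorithm (2) is the case $e_n=0$. Since $f_n(p)\cdot p\le1$ and $\epsilon_nr_n^2\le8/(1+\epsilon_n)$, we have $\|T_ng\|^2\le(\|g\|^2+4\epsilon_n)/(1+\epsilon_n)$. Thus $\|T_ng\|\le\max(\|g\|,2)$, and every solution of (4) is bounded in $X$.

With $Q=r_n^{-2}+|\nabla g|^2$, we define

$$\mathcal E_n(g)=\frac12\langle Q-1-\ln Q\rangle+\frac1{2\alpha}\|g\|_2^2,\qquad a_n(g)=\langle r_n^{-2}/Q\rangle\le1.$$

These satisfy

$$\mathcal E_n(g)=\frac12\big(\|g\|^2+r_n^{-2}-1\big)-\Phi(r_ng)+\ln r_n\ \ge\ \frac12\|\sqrt Q-1\|_2^2+\frac1{2\alpha}\|g\|_2^2.\tag{5}$$

**Lemma 2.** *If $\epsilon_n\le1/4$, then for all $g\in X$,*

$$\mathcal E_{n+1}(T_ng)+\frac{\|T_ng-g\|^2}{4\epsilon_n}\le\mathcal E_n(g)+\epsilon_na_n(g)+4\epsilon_n^2.$$

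*Proof.* Write $\epsilon=\epsilon_n$, $h=r_ng$ and $w=r_{n+1}(T_ng-g)$, so that $Th=(1+\epsilon)h+w$. Convexity of $t\mapsto\Phi(e^th)$ gives

$$\Phi((1+\epsilon)h)\ge\Phi(h)+(1-a_n(g))\ln(1+\epsilon).$$

We also have $|f((1+\epsilon)p)-f(p)|\le\epsilon/2$ and

$$\langle f(\nabla h)\cdot\nabla w\rangle=\tau^{-1}(\epsilon h+w,w)=(g,T_ng-g)+\tau^{-1}\|w\|^2.$$

Applying (3) at $(1+\epsilon)h$ and using (5), we find

$$\mathcal E_{n+1}(T_ng)-\mathcal E_n(g)\le\epsilon a_n(g)+\frac\epsilon2\|w\|-\Big(\frac1{2\tau}-\frac1{2r_{n+1}^2}\Big)\|w\|^2.$$

The claim follows from $r_{n+1}^2\ge\tau/\epsilon\ge4\tau$ and $\frac\epsilon2\|w\|\le\frac1{8\tau}\|w\|^2+4\epsilon^2$. $\square$

We call $g\in X\setminus\{0\}$ a *profile* if $g=B\psi$ for some $\psi\in L^2(\Omega)^d$ with $\psi=\nabla g/|\nabla g|^2$ a.e. on $\{\nabla g\ne0\}$. This is the limiting fixed point equation of (4), with flat terraces allowed. Testing it with $g$ gives

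$$\big\langle(1-|\nabla g|^2)1_{\{\nabla g\ne0\}}\big\rangle=\alpha^{-1}\|g\|_2^2>0.\tag{6}$$

Hence every profile satisfies $0<|\nabla g|<1$ on a set of positive measure.

## 3. Convergence to a profile in one dimension

Let $d=1$ and $R=(1-\alpha\partial_x^2)^{-1}$. Then $B\psi=-\alpha(R\psi)'$ and $(B\psi)'=\psi-R\psi$. The operator $R$ is convolution with an even Lipschitz kernel $\gamma$ of mean one, and $\gamma\ge\gamma_0>0$.

If $\theta$ is bounded, nondecreasing and zero on $(-\infty,0]$, then

$$\langle\theta(\psi)(\psi-R\psi)\rangle\ge\gamma_0\,|\{\psi\le0\}|\,\langle\theta(\psi)\psi\rangle.\tag{7}$$

Indeed, the left side is half the double integral of the nonnegative function $\gamma(x-y)(\theta(\psi(x))-\theta(\psi(y)))(\psi(x)-\psi(y))$. It suffices to keep the pairs with exactly one point in $\{\psi\le0\}$.

We first classify the profiles. Let $V_\pm(s)=\frac12(-s\pm\sqrt{s^2+4})$ be the roots of $1/v-v=s$.

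**Proposition 3.** *Let $P_+,P_-,Z$ be a measurable partition of $\Omega$ with $|P_\pm|>0$. There is exactly one profile $g$ with $\pm g'>0$ a.e. on $P_\pm$ and $g'=0$ a.e. on $Z$. Its flux $\psi$ is bounded, and $g'=V_\pm(\sigma)$ on $P_\pm$, where $\sigma=R\psi$ is continuous.*

*Proof.* The functions $U_\pm(s)=-\int_0^sV_\pm$ are convex and satisfy $U_\pm(s)\ge\frac12(s_\mp)^2-|s|$. Since $|P_\pm|>0$, the functional

$$\frac\alpha2\|\sigma'\|_2^2+\langle1_{P_+}U_+(\sigma)+1_{P_-}U_-(\sigma)\rangle$$

is coercive on $H^1_{per}$. A minimizer solves $-\alpha\sigma''=1_{P_+}V_+(\sigma)+1_{P_-}V_-(\sigma)$. Then $g=-\alpha\sigma'$ and $\psi=g'+\sigma$ have the required properties. For two profiles with the same signs, $\|g-\tilde g\|^2=\langle(\psi-\tilde\psi)(g'-\tilde g')\rangle\le0$. $\square$

Since $V_+V_-=-1$, the graph of $g$ has a right angle wherever an interval of $P_+$ meets an interval of $P_-$.

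**Lemma 4.** *For the exact algorithm with $h_0\in X\setminus\{0\}$, we have $\liminf\|g_n'\|_1>0$.*

*Proof.* Let $u_n=h_n'$ and $\sigma_n=Rf(u_n)$, so that $u_{n+1}+\tau\sigma_n=u_n+\tau f(u_n)$. For $b>1$ set

$$\Gamma(u)=\int_0^u1_{\{f(w)>f(b)\}}\,dw,\qquad 0\le\Gamma\le b\,1_{\{u>1/b\}}.$$

The function $w+\tau f(w)$ is nondecreasing. Hence $f(w)\ge\sigma_n+(u_{n+1}-w)/\tau$ for $w\ge u_n$, and the reverse inequality holds for $w\le u_n$. Integrating from $u_n$ to $u_{n+1}$ gives

$$\Gamma(u_{n+1})-\Gamma(u_n)\ge\tau\big[(f(u_n)-f(b))_+-(\sigma_n-f(b))_+\big].$$

By Jensen's inequality, $\langle\Gamma(u_n)\rangle$ is nondecreasing. The same holds for $-u_n$. Choosing $b$ with $\langle\Gamma(\pm u_0)\rangle>0$, we obtain $|\{\pm u_n>1/b\}|\ge m$ for some $m>0$ and all $n$.

Let $y_n=\langle(u_n)_+\rangle\ge m/b$. On a set of measure at least $m/2$ we have $1/b<u_n\le2y_n/m$, and hence $f(u_n)\ge c/y_n$. Now (7) with $\theta=1_{(0,\infty)}$ gives $y_{n+1}\ge y_n+c'/y_n$. Therefore $y_n^2\ge2c'n$. $\square$

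For a general solution of (4), put $v_n=g_n'$ and $\psi_n=f_n(v_n)$. In the rest of this section we absorb the summable term $\epsilon_n^2g_n/(1+\epsilon_n)$ into $e_n$, so that

$$v_{n+1}=v_n+\epsilon_n(\psi_n-R\psi_n-v_n)+e_n'.\tag{8}$$

The main estimate says that the singular part of the current has a finite total effect.

**Lemma 5.** *Suppose that $\limsup\|v_n\|_1>0$. Then $\liminf\langle(v_n)_\pm\rangle>0$, and there are $K>0$ and numbers $I_n$ such that*

$$\langle|\psi_n|1_{\{|\psi_n|>2K\}}\rangle\le I_n,\qquad\sum_n\epsilon_nI_n<\infty.$$

*Proof.* The functions $v_n$ have zero mean and are bounded in $L^2$. So there is $m>0$ such that, for infinitely many $n$, both sets $\{\pm v_n\ge m\}$ have measure at least $m$. Fix $K\ge1/m$ with $K^2\ge16/(\gamma_0m)$, and define

$$\theta(y)=\min\{1,(y/K-1)_+\},\qquad\Gamma_n(v)=\int_0^v\theta(f_n(w))\,dw.$$

The integrand vanishes unless $0<w<1/K$, and $f_n'\ge-f_n^2$. Consequently

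$$0\le\Gamma_n\le\Gamma_{n+1}\le K^{-1}1_{\{v>0\}},\qquad0\le\Gamma_n'\le1,\qquad\Gamma_n''\ge-4K.$$

Set $J_n^\pm=\langle\Gamma_n(\pm v_n)\rangle$, $I_n^\pm=\langle\theta(\pm\psi_n)|\psi_n|\rangle$ and $I_n=I_n^++I_n^-$. For large $n$ we have $f_n\ge2K$ on $[\frac1{12K},\frac1{3K}]$. Hence $J_N^\pm\ge m/(4K)$ for arbitrarily large $N$.

Suppose that $J_n^\pm\ge m/(8K)$. Then $|\{\pm v_n>0\}|\ge m/8$. We also have $|v_n|\le|\psi_n|/K^2$ wherever $|\psi_n|\ge K$, and

$$\epsilon_n^2\|\psi_n\|_2^2\le4K^2\epsilon_n^2+\tau\epsilon_nI_n/r_n.\tag{9}$$

Taylor's formula, (7) and (8) therefore give

$$J_{n+1}^\pm-J_n^\pm\ge K^{-2}\epsilon_nI_n^\pm-C\epsilon_nI_n/r_n-\omega_n,\qquad\omega_n=C\epsilon_n^2+\|e_n\|.\tag{10}$$

Take $N$ large, and suppose that $J_k^\pm\ge m/(8K)$ for $N\le k\le n$. Adding (10) over both signs and over $k$, and using $J_k^\pm\le1/K$, we get $\sum_{k=N}^n\epsilon_kI_k\le C'$ with $C'$ independent of $N$ and $n$. Returning to (10), we get

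$$J_{n+1}^\pm\ge\frac m{4K}-\frac{CC'}{r_N}-\sum_{k\ge N}\omega_k\ge\frac m{8K}.$$

By induction these bounds hold for all $n\ge N$. Finally, $\langle(v_n)_\pm\rangle\ge J_n^\pm$. $\square$

**Theorem 6.** *Let $d=1$ and let $(g_n)$ solve (4). Either $g_n\to0$ in $W^{1,1}$, or there is a profile $g$ such that $g_n\to g$ in $H^1$ and $g_n'\to g'$ almost everywhere. For the exact algorithm with $h_0\ne0$, the second alternative holds.*

*Proof.* By Lemma 4, it suffices to prove the second alternative under the hypothesis of Lemma 5.

*The signs freeze.* Splitting $\psi_n$ at the level $2K$ inside $R\psi_n$, we write (8) as

$$v_{n+1}=v_n+\epsilon_n(f_n(v_n)-v_n-s_n)+\zeta_n,\qquad|s_n|\le2K,\qquad\sum_n|\zeta_n|\in L^2.$$

For large $n$, this implies $|v_{n+1}|\le\max(|v_n|,2K+5)+|\zeta_n|$. Thus $\sup_n|v_n|\in L^2$.

Fix $x$ with $\sum|\zeta_n(x)|<\infty$ and $\limsup v_n(x)>0$. Choose $0<\eta<\limsup v_n(x)$ with $1/(2\eta)>2\eta+2K$. For large $n$, the drift $f_n(v)-v-s_n$ is positive on $[\eta/2,2\eta]$. Therefore

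$$v_n\ge\eta/2\quad\Longrightarrow\quad\min(v_{n+1},\eta)\ge\min(v_n,\eta)-|\zeta_n|.$$

Starting from a late index with $v_n(x)\ge\eta$, we obtain $\liminf v_n(x)>0$. The same argument applies to $-v_n$.

Up to a null set, $\Omega$ is thus the union of $P_\pm=\{\liminf(\pm v_n)>0\}$ and $Z=\{v_n\to0\}$. Lemma 5 and dominated convergence give $|P_\pm|>0$. Let $g,\psi$ be given by Proposition 3, and let $v=g'$.

*Convergence in $H^1$.* The difference $d_n=g_n-g$ satisfies $d_{n+1}=(1-\epsilon_n)d_n+\epsilon_nB(\psi_n-\psi)+e_n$. By (9), for large $n$,

$$\|d_{n+1}\|^2\le(1-\epsilon_n)\|d_n\|^2+2\epsilon_n\big\langle[(\psi_n-\psi)(v_n-v)]_+\big\rangle+\text{(summable terms)}.$$

On $\{|\psi_n|>2K\}$ we have $|v_n|\le1/(2K)$, so this set contributes at most $CI_n$ to the mean.

On the complement, the integrand is dominated by $C(1+\sup_k|v_k|)$ and tends to zero a.e. On $Z$ this holds because $v_n-v\to0$. On $P_\pm$ it holds because $\psi_n-1/v_n\to0$ and eventually $(1/v_n-1/v)(v_n-v)\le0$. Since $\sum\epsilon_n=\infty$, we conclude that $d_n\to0$.

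*Convergence almost everywhere.* Let $x,y\in P_+$, outside a fixed null set, and put $z_n=v_n(x)-v_n(y)$. For large $n$, we have $\psi_n(x)-\psi_n(y)=-c_nz_n$ with $c_n\ge0$ bounded. Moreover, $|R\psi_n(x)-R\psi_n(y)|\le C|x-y|(2K+I_n)$. Hence (8) gives $\limsup|z_n|\le2KC|x-y|$.

Every subsequence has a further subsequence along which $v_n(y)\to v(y)$ for a.e. $y$. The restriction of $v$ to $P_+$ is continuous. Letting $y\to x$, we obtain $v_n(x)\to v(x)$ for a.e. $x\in P_+$. The set $P_-$ is treated in the same way. $\square$

**Remark.** Every profile with $|Z|=0$ is the limit of an exact trajectory. Indeed, $u\ge1$ and $|\sigma|\le1/2$ imply $u+\tau f(u)-\tau\sigma\ge1$. So a datum with $|h_0'|\ge1$ a.e. keeps the signs of its slope, and $|h_n'|\ge1$ for all $n$. On the limiting set $Z$ we would then have $|\psi_n|\ge1/(2|v_n|)\to\infty$, so Lemma 5 forces $|Z|=0$. Such data never coarsen, however many mounds they have.

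## 4. Instability of the profiles in two dimensions

From now on $d=2$. For $k\in\mathbb Z^2\setminus\{0\}$, set

$$\xi=k/|k|,\qquad\chi_j(x)=\operatorname{sgn}\sin(2\pi jk\cdot x/L).$$

Then $\chi_j=\pm1$ a.e. and $\chi_j\rightharpoonup0$ in $L^2$.

**Lemma 7.** *For $w\in L^2(\Omega)^2$, both $B(\chi_jw)$ and $\nabla B(\chi_jw)-\chi_j(w\cdot\xi)\xi$ tend to zero in $L^2$.*

*Proof.* By density, we may assume that $w=q\xi+\tilde q\xi^\perp$ is smooth. Write $\chi_j\xi=\nabla s_j$, with $s_j$ periodic and $\|s_j\|_\infty=O(1/j)$. For $k_j=qs_j-\langle qs_j\rangle$, an integration by parts gives

$$(B(\chi_jw)-k_j,\varphi)=-\langle s_j(\nabla q+\nabla^\perp\tilde q)\cdot\nabla\varphi\rangle-\alpha^{-1}\langle k_j\varphi\rangle=O(1/j)\|\varphi\|.$$

Hence $B(\chi_jw)-k_j\to0$ in $X$, and both assertions follow. $\square$

Given $g\in X$, a time $N$, a measurable set $E$ and $\rho>0$, let $g_n^j$, $n\ge N$, be the exact iterates of the *rippled* state

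$$g_N^j=g+B(\rho1_E\chi_j\xi),\qquad\|g_N^j-g\|\le\rho.\tag{11}$$

Each $f_n$ is Lipschitz, and $f_n(p+q\chi_j\xi)=f_n^++\chi_jf_n^-$, where $f_n^\pm=\frac12[f_n(p+q\xi)\pm f_n(p-q\xi)]$. By Lemma 7 and induction, for each fixed $n$,

$$\nabla g_n^j-(p_n+q_n\chi_j\xi)\to0\quad\text{in }L^2\text{ as }j\to\infty.\tag{12}$$

Here $p_N=\nabla g$, $q_N=\rho1_E$ and, with $f_n^\pm$ evaluated at $(p_n,q_n)$,

$$p_{n+1}=\frac{p_n}{1+\epsilon_n}+\epsilon_n\nabla Bf_n^+,\qquad q_{n+1}=\frac{q_n}{1+\epsilon_n}+\epsilon_n\,\xi\cdot f_n^-.\tag{13}$$

We call a closed disc $D\subset\{0<|p|<1\}$ *unstable* if there are a direction $\xi$ as above, $c\in(0,1]$ and $n_D$ such that $\xi\cdot Df_n(p)\xi\ge1+c$ for all $p\in D$ and $n\ge n_D$. Locally uniformly for $p\ne0$,

$$\xi\cdot Df_n(p)\xi\longrightarrow\frac{|p|^2-2(p\cdot\xi)^2}{|p|^4}.$$

Taking $\xi$ almost orthogonal to $p$, we see that every $p$ with $0<|p|<1$ is the centre of an unstable disc. This is where the second dimension is used.

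**Lemma 8.** *Let $D$ be unstable, let $N\ge n_D$, and let $N'$ satisfy $\rho\prod_{N\le n<N'}(1+c\epsilon_n)>1$. With the direction $\xi$ associated with $D$, the iterates of (11) satisfy*

$$\limsup_{j\to\infty}\big|\{x\in E:\nabla g_n^j(x)\in D\text{ for }N\le n\le N'\}\big|\le|E|/2.$$

*Proof.* Let $E_\pm$ be the set of points of $E$ at which $p_n\pm q_n\xi\in D$ for $N\le n\le N'$. On $E_+\cap E_-$, the convexity of $D$ and (13) give $q_{n+1}\ge(1+c\epsilon_n)q_n$. Then $q_{N'}>1$, which exceeds the radius of $D$. So $E_+$ and $E_-$ are disjoint.

By (12) and the closedness of $D$, the set in the statement is contained, up to a set of measure $o(1)$, in $(E_+\cap\{\chi_j=1\})\cup(E_-\cap\{\chi_j=-1\})$. The measure of this union tends to $(|E_+|+|E_-|)/2$. $\square$

**Theorem 9.** *Let $d=2$. For $h_0$ in a residual subset of $X$, the exact iterates have the following property: the set of $x$ at which $\nabla g_n(x)$ converges to a point of $\{0<|p|<1\}$ is null. In particular, there is no profile $g$ with $\nabla g_n\to\nabla g$ almost everywhere.*

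*Proof.* Fix an unstable disc $D$ and $N\ge n_D$. Define

$$E(h_0,N')=\{x:\nabla g_n(x)\in D\text{ for }N\le n\le N'\},\qquad\mu(h_0)=\inf_{N'}|E(h_0,N')|.$$

As $D$ is closed, $|E(\tilde h_0,N')\setminus E(h_0,N')|\to0$ when $\tilde h_0\to h_0$. Thus $\mu$ is upper semicontinuous, and its points of continuity form a residual set.

Suppose that $m=\mu(h_0)>0$. Choose $N_1$ such that $E=E(h_0,N_1)$ has measure at most $5m/4$. Ripple $g_{N_1}$ on $E$ at time $N_1$, as in (11). By Lemma 1, the rippled state is an exact iterate of a datum $h_0^j$, and $h_0^j\to h_0$ as $\rho\to0$, uniformly in $j$.

For small $\rho$ we therefore have $|E(h_0^j,N_1)\setminus E|\le m/8$. Lemma 8 then gives

$$\limsup_j\mu(h_0^j)\le\frac m8+\frac{5m}8<m.$$

So $\mu$ is discontinuous at $h_0$. Hence $\mu$ vanishes on a residual set.

The interiors of countably many unstable discs cover $\{0<|p|<1\}$. Intersecting the residual sets over these discs and over $N$ proves the first assertion. The second follows from (6). $\square$

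For one-dimensional data, we can follow the instability until the profile has disappeared.

**Proposition 10.** *Let $h_0\in X$ depend on $x_1$ only, and let $\eta>0$. There are $\tilde h_0$ with $\|\tilde h_0-h_0\|\le\eta$ and $n\ge1/\eta$ such that the exact iterate satisfies $\||\nabla\tilde g_n|-1\|_2+\|\tilde g_n\|_2\le\eta$.*

*Proof.* By (3), $\|Th-h\|^2\le2\tau(\Phi(Th)-\Phi(h))$. Hence $\|h_n\|^2\le\|h_0\|^2+2\tau n+2\tau\Phi(h_n)$ along every exact trajectory. Since $\Phi(h_n)=O(\ln n)$, we get $\|g_n\|^2\le1+o(1)$, uniformly for bounded data.

Use (11) with $N=0$, $E=\Omega$, $\rho=\eta$ and $\xi=(0,1)$. By induction, $p_n=\nabla\bar g_n$, where $\bar g_n\in X$ and $q_n>0$ depend on $x_1$ only. With $Q_n=r_n^{-2}+|p_n|^2+q_n^2$, the preceding bound gives

$$\langle Q_n\rangle+\alpha^{-1}\|\bar g_n\|_2^2\le1+o(1).$$

By (13), $q_{n+1}/q_n=(1+\epsilon_n)^{-1}+\epsilon_n/Q_n$. For large $n$ this implies

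$$\langle\ln q_{n+1}\rangle\ge\langle\ln q_n\rangle+\epsilon_n\big(\langle\min(Q_n^{-1},3)\rangle-1\big)-4\epsilon_n^2.$$

The numbers $\langle\ln q_n\rangle$ are finite and bounded above, so $\liminf\langle\min(Q_n^{-1},3)\rangle\le1$.

Now $Q+\min(Q^{-1},3)-2\ge(\sqrt Q-1)^2$ for all $Q>0$. Hence $\sqrt{Q_n}\to1$ and $\bar g_n\to0$ in $L^2$ along a subsequence. Fix a large $n$ in this subsequence, and then take $j$ large in (12). $\square$

## 5. Slope selection under summable errors

We now steer an arbitrary trajectory to $\mathcal E_n\to0$. The first obstacle is the source term $a_n$ in Lemma 2, which comes from very small slopes. Given $0<\kappa\le1/10$, we say that $g$ is *regular at time $n$* if

$$|\{|\nabla g|\le\beta\}|\le\beta\qquad\text{for all }\beta\in[r_n^{-1},\kappa].$$

If also $r_n\ge\kappa^{-2}$, the choice $\beta=r_n^{-1/2}$ gives $a_n(g)\le2r_n^{-1/2}$.

**Lemma 11.** *For every $g\in X$ and every $n$, there is $\tilde g$, regular at time $n$, with*

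$$\|\tilde g-g\|\le8\sqrt\kappa\,\big(\mathcal E_n(g)-\mathcal E_n(\tilde g)\big).$$

*Proof.* Suppose that $E=\{|\nabla g|\le\beta\}$ has measure $m>\beta$ for some $\beta\in[r_n^{-1},\kappa]$. Add $B(4\beta1_E\chi_j\xi)$, whose norm is at most $4\beta\sqrt m\le4\sqrt\kappa\,m$.

Up to the vanishing error in Lemma 7, this changes $Q$ only on $E$, from a value at most $2\beta^2$ to a value in $[9\beta^2,26\beta^2]$. Since $\ln(9/2)-26\beta^2>1$, the energy drops by at least $m/2$ for large $j$.

We repeat this operation as long as the state is not regular. Each drop is at least $1/(2r_n)$ and $\mathcal E_n\ge0$, so the process stops. $\square$

The next lemma obtains an energy drop that is arbitrarily large compared with the perturbation causing it.

**Lemma 12.** *Fix $\kappa$, $0<M_0<M_1$ and $\Lambda>0$. For every sufficiently small $\rho>0$ there is $N_0$ with the following property. Let $N\ge N_0$, and let $g$ be regular at time $N$ with $M_0\le\mathcal E_N(g)\le M_1$. Then there are $g_N$ with $\|g_N-g\|\le\rho$ and $N'>N$ such that the exact iterates of $g_N$ satisfy*

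$$\mathcal E_{N'}(g_{N'})\le\mathcal E_N(g)-\Lambda\rho,\qquad\mathcal E_n(g_n)\le\mathcal E_N(g)+\rho\quad(N\le n\le N').$$

*Proof.* *Choice of constants.* Regularity gives $|\{\sqrt Q\le\beta\}|\le\beta$ for all $0<\beta\le\kappa$. Hence $\|(\ln Q)_-\|_2\le C_\kappa$. Choose $0<\eta\le\kappa$ with

$$-2\ln(1-\eta)+C_\kappa\sqrt{2\eta}<M_0.\tag{14}$$

Choose finitely many unstable discs, say $\nu$ of them, whose concentric discs of half radius cover $\{\eta\le|p|\le1-\eta\}$. Let $t$ be their smallest radius and $c$ their smallest constant.

Put $S=(3/c)\ln(1/\rho)$, and let $N'$ be the first index with $\sum_{N\le n<N'}\epsilon_n\ge S$. For large $N$, Lemma 8 applies to this $N'$. Below we first take $\rho$ small and then $N_0$ large, independently of $g$.

*A bound on the length.* Splitting $\Omega$ according to whether $Q\le1/r_n$ gives

$$a_n\le r_n^{-1}+\frac{2\mathcal E_n}{\ln r_n-1}.$$

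Call $g_N$ admissible if $\|g_N-g\|\le\rho$ and $\mathcal E_N(g_N)\le\mathcal E_N(g)+\rho/2$. For admissible $g_N$ and large $N_0$, Lemma 2 and induction yield

$$\mathcal E_n(g_n)+\sum_{N\le k<n}\frac{\|g_{k+1}-g_k\|^2}{4\epsilon_k}\le\mathcal E_N(g)+\rho\qquad(N\le n\le N').$$

Suppose that no admissible $g_N$ gives the required drop. By the Cauchy–Schwarz inequality, every admissible $g_N$ then satisfies

$$\sum_{N\le n<N'}\|g_{n+1}-g_n\|\le\ell:=\big(4(\Lambda+1)\rho(S+1)\big)^{1/2},\tag{15}$$

and $\ell\to0$ as $\rho\to0$.

*Unstable slopes are present.* Take $g_N=g$. From (4),

$$(g_{n+1}-g_n,g_n)\le\epsilon_n\Big(1-\frac{\|g_n\|^2}{1+\epsilon_n}\Big).$$

Summing and using (15), we find $\|g\|^2\le1+C(\ell+\epsilon_N)$, where $C$ depends only on $M_1$. We may thus assume that $\|g\|^2+r_N^{-2}\le1+M_0$.

As $\mathcal E_N(g)\ge M_0$, it follows that $-\langle\ln Q\rangle\ge M_0$. By (14), $|\{|\nabla g|\le1-\eta\}|>2\eta$. By regularity, $\{\eta\le|\nabla g|\le1-\eta\}$ has measure at least $\eta$. So for one of our discs $D$, the set $E$ on which $\nabla g$ lies in the concentric disc of half radius satisfies $|E|\ge\eta/\nu$.

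*The contradiction.* Ripple $g$ on $E$ as in (11). The energy density is uniformly $C^2$ on $D$, and the linear term in $\rho$ vanishes as $j\to\infty$. Thus $\limsup_j\mathcal E_N(g_N^j)\le\mathcal E_N(g)+C\rho^2$, and $g_N^j$ is admissible for large $j$.

By Lemma 8, for large $j$ we have $\max_{N\le n\le N'}|\nabla g_n^j-\nabla g|\ge t/2$ on a set of measure at least $|E|/3$. By (15), this maximum has $L^2$ norm at most $\rho+\ell$. Hence $\frac t2\sqrt{\eta/(3\nu)}\le\rho+\ell$, which is false for small $\rho$. $\square$

**Theorem 13.** *Let $d=2$ and $h_0\in X$. For a dense set of error sequences $(e_n)\in\ell^1(X)$, the solution $h_n=r_ng_n$ of (4) satisfies*

$$\frac{|\nabla h_n|}{\sqrt n}\to\sqrt{\frac2A}\quad\text{and}\quad\frac{h_n}{\sqrt n}\to0\quad\text{in }L^2,\qquad\mathcal J(h_n)=-\frac{L^2}2\ln\frac{2n}A+o(1).\tag{16}$$

*For a residual set of error sequences, (16) holds along a subsequence. If $d=1$, no solution of (4) satisfies both of the first two limits, even along a subsequence.*

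*Proof.* By (5), it suffices to obtain $\mathcal E_n(g_n)\to0$. Fix a finitely supported error sequence and $\eta>0$. We shall add later errors of total norm at most $\eta$.

By Lemma 2, the given trajectory satisfies $\mathcal E_n(g_n)\le C(1+\ln r_n)$. Let $N_1$ be the first index with $r_{N_1}\ge\kappa^{-2}$, and put

$$M_1=\mathcal E_{N_1}(g_{N_1})+1=O(\ln(1/\kappa)),\qquad\omega_n=2\epsilon_nr_n^{-1/2}+4\epsilon_n^2.$$

Choose $\kappa$ so small that $N_1$ lies beyond the given errors, $\epsilon_{N_1}\le1/4$, $\sum_{n\ge N_1}\omega_n\le1$ and $8\sqrt\kappa M_1\le\eta/2$.

Make $g_{N_1}$ regular by Lemma 11. From then on we use two operations, each followed by an application of Lemma 11:

- one exact step, which raises the energy by at most $\omega_n$;
- a descent given by Lemma 12, which lowers it.

Corrections made at the same index are added into a single error. Between operations the energy is at most $M_1$. The drops due to Lemma 11 add up to at most $M_1$, so the corresponding corrections have total norm at most $\eta/2$.

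At stage $i=1,2,\dots$, we use Lemma 12 with $M_0=2^{-i}$, $\Lambda=2^{i+1}M_1/\eta$ and $\rho\le2^{-i}$. We make exact steps, at least one, until the time exceeds $N_0$. We then make descents until the energy is below $2^{-i}$. There are at most $M_1/(\Lambda\rho)$ descents in this stage, and their perturbations have total norm at most $M_1/\Lambda=2^{-i-1}\eta$.

The added errors thus have total norm at most $\eta$. During stage $i+1$, the energy is at most $2^{-i}+2^{-i-1}+\sum_{n\ge N_1+i}\omega_n$. Hence $\mathcal E_n(g_n)\to0$, which proves density.

Each $\mathcal E_n(g_n)$ depends continuously on the errors. So $\{\liminf\mathcal E_n(g_n)=0\}$ is a $G_\delta$ set, and it is dense by the first part.

Finally, if $d=1$, then $g_n$ converges in $W^{1,1}$ by Theorem 6. Its limit cannot both vanish and have a slope of modulus one. $\square$

## 6. Summary and conclusion

At $\delta=0$, convergence to a self-similar profile replaces the convergence to equilibrium proved in [5]. In one dimension it holds for all nonconstant data, and the sign pattern of the slope freezes. In two dimensions, every profile contains slopes that are unstable to transverse ripples, and for generic $H^1$ data the slopes do not converge almost everywhere to those of a profile. Suitable arbitrarily small errors then drive any trajectory to the slope $\sqrt{2n/A}$, whatever the datum, the cell size and the time step.

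We have not proved (16) for the exact two-dimensional algorithm. Proposition 10 reaches that state only approximately and at one finite time, and Theorem 9 allows rescaled slopes that keep wandering. Whether (16) holds for generic data without errors remains open.
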